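# Removing, Measuring and Auditing Epistemic Discrimination: The Sample Complexity of the Fairness Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness Pareto frontier is the highest accuracy attainable under group fairness constraints, and a classifier's shortfall from it is its epistemic discrimination. The frontier depends on the data distribution, of which we only see a sample. We determine, up to constant factors, how many samples are needed to remove epistemic discrimination, to measure it, and to audit a given classifier for it. Suppose that the features take $D$ values, the fairness tolerance is $\alpha$, and the accuracy resolution is $\epsilon$, and let $\eta=\alpha\epsilon$. Removal takes $D/\eta^2$ samples and measurement takes $D/(\eta^2\log D)$. Deciding whether a classifier is on the frontier or $\epsilon$ below it takes $D/(\eta^2\log^3D)+D/(\eta\log D)$, and a single formula extends this to audits that tolerate a positive gap. The results cover any fixed numbers of classes and groups, and several simultaneous constraints. For equalized odds, the dependence on $\alpha$ disappears exactly when the labels are binary and the classifier sees the group. In the other cases, no finite sample size suffices to estimate the frontier at exact fairness.

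## 1 Introduction

A classifier trained under a fairness constraint can be inaccurate for two reasons. The data distribution may allow nothing better, or training may have missed a better classifier. Wang, He, Gao and Calmon (2023) call these *aleatoric* and *epistemic* discrimination. They describe the first by the fairness Pareto frontier, which they characterize through Blackwell's (1953) comparison of experiments, and the second by a classifier's gap to that frontier. Their experiments suggest that existing interventions leave only a small gap.

Those experiments treat the dataset as the population, and the effect of finite sampling is left open. Anyone who uses the frontier has to face this effect, whether to stop developing a model or to check a claim that no better model exists. We therefore ask:

> *How much data does it take to find out whether a fair classifier can still be improved?*

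We answer with matching upper and lower bounds. Let the features take $D$ values, let $\rho\ge1$ bound the slope of the frontier, and put $\eta=\epsilon/\rho$. At fairness tolerance $\alpha$, the worst-case slope is of order $1/\alpha$.

| Task | Samples, up to constants |
|---|---|
| Train a classifier with gap at most $\epsilon$ | $\dfrac{D}{\eta^2}$ |
| Estimate the frontier within $\epsilon$ | $\dfrac{D}{\eta^2\log D}$ |
| Distinguish gap $\le\epsilon/\Gamma$ from gap $\ge\epsilon$, for $2\le\Gamma\le D$ | $\dfrac{D}{\eta^2\log D\,\log^2\Gamma}+\dfrac{D}{\eta\log D}$ |
| Distinguish gap $0$ from gap $\ge\epsilon$ | $\dfrac{D}{\eta^2\log^3D}+\dfrac{D}{\eta\log D}$ |

Thus one can detect room for improvement before one can measure it, and measure it before one can realize it. The savings are only logarithmic, however. An audit needs nearly as much data as training, even if the auditor knows the classifier and all its confusion matrices exactly.

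We also determine when the factor $1/\alpha$ is unavoidable. Under equalized odds it appears as soon as there are three classes or the classifier cannot see the group. These are two of the settings that the framework of Wang et al. was designed to cover.

Our main technical step is a one-sided approximation of a classifier's regret. It is bandlimited in the square roots of the cell probabilities, which gives it an unbiased estimator of small variance in every sampling regime. A moment-matching construction at two scales shows that this approximation is optimal for every $\Gamma$.

### Related Work

Liu and Molinari (2024) give asymptotic inference for a fairness-accuracy frontier under margin conditions and conditions on nuisance estimation. Fallah, Jordan and Ulichney (2025) study a finite-sample frontier for linear models. Sharma et al. (2026) estimate the binary group-aware frontier from soft labels. We use hard labels and no model or margin assumption. The Lagrangian reduction that we use is standard (Agarwal et al., 2018). Hou and Zhang (2024) showed that the size of the multiplier makes group-blind *learning* costly, and our slope parameter follows this idea.

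Without fairness constraints, the binary Bayes error reduces to an $L_1$ distance. It can be estimated from $D/(\epsilon^2\log D)$ samples when $\epsilon$ is at least inverse polynomial in $D$ (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). Jiao et al. (2017) showed that attaining it costs a factor $\log D$ more. Our first two rates extend this separation to constrained multiclass problems and to all small $\epsilon$.

The audit rates are our main contribution. The closest work concerns testing positivity in Gaussian noise (Juditsky and Nemirovski, 2002). Using the one-sided moment matching of that paper, Blanchard, Carpentier and Gutzeit (2018) placed the Euclidean separation rate for the orthant between $\sqrt{d/n}/\log^{3/2}d$ and $\sqrt{d/n}$. Their lower bound has the logarithmic exponent that we find for exact audits. We give a test attaining this exponent in our problem, and determine how it changes when a positive gap is tolerated. Tolerant testing around a single distribution has different rates (Canonne et al., 2022; Kania et al., 2025). The general method of estimating a smooth surrogate without bias, and of matching moments for lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2016).

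## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_\pm=\max\{\pm t,0\}$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural. We fix the number of groups $A\ge2$, the number of classes $C\ge2$, and a number $0<\mu_0\le1/(2AC)$. Put $K=AC$. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A,C,\mu_0$.

### Group Fair Classification

A record consists of a group $S\in[A]$, features $X$, and a label $Y\in[C]$. We always assume $\mu_{s,y}=\Pr(S=s,Y=y)\ge\mu_0$. Let $\boldsymbol g(x)\in\mathbb R^K$ be the posterior of $(S,Y)$ given $X=x$.

A classifier $h$ predicts $\hat Y=\hat y$ with probability $h_{\hat y}(X)$, and $\mathsf{Acc}(h)=\Pr(\hat Y=Y)$. The problem is *group-aware* if $S$ is a known function of $X$. Without this requirement it is *group-blind*. We consider three fairness metrics.

| Metric | Quantities compared across groups | Largest allowed difference |
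|---|---|---|
| Statistical parity | $\Pr(\hat Y=\hat y\mid S=s)$ | $\alpha_{\rm SP}$ |
| Equalized odds | $\Pr(\hat Y=\hat y\mid S=s,Y=y)$ | $\alpha_{\rm EO}$ |
| Overall accuracy equality | $\Pr(\hat Y=Y\mid S=s)$ | $\alpha_{\rm OAE}$ |

Let $\boldsymbol\alpha\in[0,1]^3$ collect the tolerances, and let $\alpha$ be the smallest. A tolerance of $1$ switches a constraint off. A classifier is *$\delta$-feasible* if it meets the tolerances $\boldsymbol\alpha+\delta\boldsymbol1$, and *feasible* if it is $0$-feasible. Following Wang et al., define
$$\mathsf{FairFront}(\boldsymbol\alpha)=\sup_{h\text{ feasible}}\mathsf{Acc}(h),\qquad \mathsf{Gap}(h)=\mathsf{FairFront}(\boldsymbol\alpha)-\mathsf{Acc}(h).$$

## 3 Sample Complexity of the Fairness Pareto Frontier

In this section we define the three tasks, state their sample complexities, and describe the procedure for measuring and auditing. Proofs are in Appendix B.

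**Definition 1.** The class $\mathcal P(D,\rho)$ consists of the distributions with $X\in[D]$ and
$$\mathsf{FairFront}(\boldsymbol\alpha+\delta\boldsymbol1)\le\mathsf{FairFront}(\boldsymbol\alpha)+\rho\delta\quad\text{for all }\delta>0.\tag{1}$$

**Remark 1.** Uniform random guessing has zero disparity in all three metrics. For $\alpha>0$, mixing a $\delta$-feasible classifier with it, with weight $\delta/(\alpha+\delta)$ on guessing, restores feasibility and costs at most $\delta/\alpha$ in accuracy. Hence **every** distribution satisfies (1) with $\rho=1/\alpha$.

**Definition 2.** Put $\eta=\epsilon/\rho$. Each of the following is the least number of i.i.d. records with which some procedure succeeds with probability at least $2/3$ throughout $\mathcal P(D,\rho)$.

- $n_{\rm remove}$: output an $\eta$-feasible classifier with gap at most $\epsilon$.
- $n_{\rm measure}$: estimate $\mathsf{FairFront}(\boldsymbol\alpha)$ within $\epsilon$.
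- $n_{\rm audit}$: given any feasible $h$, fixed before sampling, distinguish $\mathsf{Gap}(h)\le\epsilon_0$ from $\mathsf{Gap}(h)\ge\epsilon$.

When $\rho=1/\alpha$, Remark 1 turns $\eta$-feasibility into feasibility at a further accuracy cost of at most $\epsilon$. Our main result follows.

**Theorem 1.** *There are constants $D_0,\epsilon_*>0$ with the following property. Let $D\ge D_0$, $0<\epsilon\le\epsilon_*$ and $0\le\epsilon_0\le\epsilon/2$, and let $\rho\in[1,1/\alpha]$ be finite. Put $\ell=\log\min\{\epsilon/\epsilon_0,D\}$, reading $1/0$ as $\infty$. Then*
$$n_{\rm remove}\asymp\frac D{\eta^2},\qquad n_{\rm measure}\asymp\frac D{\eta^2\log D},\qquad n_{\rm audit}\asymp\frac D{\log D}\left(\frac1{\eta^2\ell^2}+\frac1\eta\right).$$
*The auditor needs only one prediction of $h$ per record. The audit lower bound holds even if $h$ and the joint law of $(S,Y,\hat Y)$ are known.*

**Remark 2.** We prove the upper bounds for every $\rho\ge1$ and for a more general feature space. It suffices to have (1) and a known quantizer $\chi$, with values in $[D]$, such that
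$$\Delta:=\mathbb E\big\|\boldsymbol g(X)-\mathbb E[\boldsymbol g(X)\mid\chi(X)]\big\|_1\le c_*\eta\tag{2}$$
for a small constant $c_*>0$.

To describe the procedure, put $\boldsymbol q_i=\mathbb E[h_i(X)\boldsymbol g(X)]$. Then $\mathsf{Acc}(h)=\sum_i\boldsymbol e_i^T\boldsymbol q_i$, where $\boldsymbol e_i(s,y)=\mathbb I_{y=i}$. The fairness constraints are $J=O(1)$ linear inequalities
$$f_j(h):=\sum_i\boldsymbol c_{j,i}^T\boldsymbol q_i\le\alpha_j,$$
whose coefficients are $0$, $\pm1/\mu_{s,y}$ or $\pm1/\Pr(S=s)$. For $\boldsymbol\lambda$ in $\Lambda=\{\boldsymbol\lambda\in\mathbb R_+^J:\|\boldsymbol\lambda\|_1\le\rho\}$, put $\boldsymbol a_i=\boldsymbol e_i-\sum_j\lambda_j\boldsymbol c_{j,i}$ and
$$G(\boldsymbol\lambda)=\sum_j\lambda_j\alpha_j+\mathbb E\max_{i\in[C]}\boldsymbol a_i^T\boldsymbol g(X).$$
This expectation is the one in the Blackwell conditions of Wang et al., with $C$ linear pieces. Define the *regret* and *slack* of $h$ by
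$$R(\boldsymbol\lambda)=\mathbb E\sum_{\hat y}h_{\hat y}(X)\max_i(\boldsymbol a_i-\boldsymbol a_{\hat y})^T\boldsymbol g(X),\qquad V(\boldsymbol\lambda)=\sum_j\lambda_j(\alpha_j-f_j(h)).$$
Both are nonnegative when $h$ is feasible.

**Proposition 1.** *Under (1), $\mathsf{FairFront}(\boldsymbol\alpha)=\min_\Lambda G$. For every $h$, we have $G-\mathsf{Acc}(h)=R+V$.*

Measuring the frontier requires a two-sided approximation of the maximum in $G$. An audit has more freedom, since it may overestimate regret by a factor approaching $\epsilon/\epsilon_0$. A Chebyshev polynomial converts this freedom into a resolution finer by a factor of order $\ell$. The variance of the estimator ends the gain when $\ell$ reaches order $\log D$. The resulting statistics $G^\sharp$ and $R^\sharp$ are defined in Appendix B.2.

**Algorithm 1: Measure the frontier or audit a classifier.**

1. From $n$ records, compute the plug-in estimates $\hat G$ and $\hat V$.
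2. Draw $\lceil D^{1/4}\rceil$ independent uniform candidates from $\Lambda'=\{\boldsymbol\lambda\in\Lambda:\hat G(\boldsymbol\lambda)\le\min_\Lambda\hat G+3\epsilon\log^2D\}$.
3. From $\mathrm{Poi}(n)$ fresh records, compute $G^\sharp$ or $R^\sharp$ at each candidate.
4. To measure, return the smallest value of $G^\sharp$. To audit, declare a small gap if and only if some candidate has $R^\sharp+\hat V\le\epsilon/2$.

For $\ell$ below a constant, we audit by measuring instead.

## 4 Consequences for Benchmarking

### 4.1 Multiclass and Group-Blind Problems

One might hope that the worst-case slope disappears once the classifier sees the group. Under equalized odds, this is true only for binary labels.

**Theorem 2.** *Impose only equalized odds, with tolerance $\alpha$, and drop condition (1). Let $D,\epsilon,\epsilon_0$ be as in Theorem 1.*

1. *For group-aware problems with $C=2$, the three rates of Theorem 1 hold with $\eta=\epsilon/2$, for every $\alpha\ge0$.*
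2. *For group-aware problems with $C\ge3$, and for group-blind problems with $C\ge2$, they hold with $\eta=\alpha\epsilon$ when $\alpha>0$. When $\alpha=0$, both $n_{\rm measure}$ and $n_{\rm audit}$ are infinite.*

The Adult, COMPAS and German Credit benchmarks of Wang et al. belong to the first case. Their five-class HSLS benchmark belongs to the second, where any guarantee near exact fairness needs a further assumption such as (1).

### 4.2 Continuous Features

**Corollary 1.** *Fix $d\ge1$, $\zeta\in(0,1]$ and a sufficiently large $B_0$. Consider the distributions with $X\in[0,1]^d$ whose joint density $\boldsymbol p(x)\in\mathbb R_+^K$, extended by zero, satisfies*
$$\int\|\boldsymbol p(x+z)-\boldsymbol p(x)\|_1\,dx\le B_0|z|^\zeta\quad\text{for all }z.$$
*For $\alpha>0$ and small $\epsilon$, the rates of Theorem 1 hold with $\eta=\alpha\epsilon$ and $D=\eta^{-d/\zeta}$. The constants may also depend on $d,\zeta,B_0$.*

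Removal thus takes $\eta^{-2-d/\zeta}$ records. Measurement saves a factor $\log(1/\eta)$, and an audit with $\epsilon_0=0$ saves a factor $\log^3(1/\eta)$.

## 5 Final Remarks

We have determined the worst-case statistical cost of separating aleatoric from epistemic discrimination. The cost depends on the number of feature values, on the steepness of the fairness-accuracy trade-off, and on how large a gap an auditor will tolerate. A claim that a classifier is near the population frontier requires either a sample nearly linear in the number of feature values or structural assumptions on the data.

Our constants are large and unoptimized, and we make no claim about the performance of Algorithm 1 at practical sample sizes. We also hold the numbers of groups and classes fixed. The sharp dependence on these numbers, which matters for intersectional groups, is not addressed here.

## References

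- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.
- Canonne, C., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
- Fallah, A., Jordan, M. I., and Ulichney, A. (2025). The statistical fairness-accuracy frontier. arXiv:2508.17622.
- Hardt, M., Price, E., and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- Hou, X. and Zhang, L. (2024). Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
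- Jiao, J., Han, Y., Fischer-Hwang, I., and Weissman, T. (2017). Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
- Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*.
- Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*
- Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Liu, Y. and Molinari, F. (2024). Inference for an algorithmic fairness-accuracy frontier. arXiv:2402.08879.
- Sharma, M., Koç, O., Deshpande, A., Ishida, T., Niu, G., Shah, R. R., and Sugiyama, M. (2026). Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027.
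- Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.
- Wang, H., He, L., Gao, R., and Calmon, F. P. (2023). Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions. arXiv:2301.11781.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

## A Technical Background

### A.1 Unbiased Estimation on the Square-Root Scale

Call a function $\Phi$ of at most $K$ complex variables *$(M,W)$-admissible* if it is entire, real at real points, even in each variable, and satisfies
$$|\nabla\Phi(z)|\le M(1+|z|)e^{W|\operatorname{Im}z|}.$$
Square roots of vectors are taken coordinatewise.

**Lemma 1.** *Let $\Phi$ be $(M,W)$-admissible. There is a statistic $\hat\Phi$ such that, for all $\theta\ge0$ and independent $N_j\sim\mathrm{Poi}(\theta_j)$,*
$$\mathbb E\hat\Phi(N)=\Phi(\sqrt\theta),\qquad \operatorname{Var}\hat\Phi(N)\lesssim M^2e^{2W^2}(1+\|\theta\|_1).$$

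*Proof.* Write $\Phi(z)=f(z_1^2,z_2^2,\dots)$ with $f(\theta)=\sum_kc_k\theta^k$ entire. Set $\hat\Phi(N)=\sum_kc_k\prod_j(N_j)_{k_j}$, where $(N)_k$ is the falling factorial. This is a finite sum.

Let $Z_j$ be independent standard complex Gaussians with $\mathbb E|Z_j|^2=1$, and let $\Theta_j=\theta_j+\sqrt{\theta_j}Z_j$. In each coordinate we have the classical identity
$$\mathbb E[(N)_a(N)_b]=\sum_i\binom ai\binom bi\,i!\,\theta^{a+b-i}=\mathbb E[\Theta^a\bar\Theta^b].$$
When $f$ is a polynomial, it follows that
$$\mathbb E\hat\Phi=f(\theta),\qquad \operatorname{Var}\hat\Phi=\mathbb E|f(\Theta)-f(\theta)|^2.$$
In general, Cauchy's estimates bound all Taylor polynomials of $f$ at $\Theta$ by $\exp(O_\Phi(1+|\Theta|^{1/2}))$, so they converge in $L^2$. By the identity, their estimators converge in $L^2$ as well, necessarily to $\hat\Phi(N)$. Both formulas therefore remain true.

Put $u=\sqrt\theta$, and let $z_j$ be a square root of $\Theta_j$ with nonnegative real part. If $u_j>0$, then $|z_j-u_j|=u_j|Z_j|/|z_j+u_j|\le|Z_j|$. If $u_j=0$, then $z_j=0$. Hence
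$$|f(\Theta)-f(\theta)|=|\Phi(z)-\Phi(u)|\le M|Z|(1+|u|+|Z|)e^{W|Z|}.$$
Square this, use $2W|Z|\le2W^2+|Z|^2/2$, and take expectations. ∎

Let $\kappa(z)$ be the multiple of $(\sin(z/4)/(z/4))^4$ that is a probability density on $\mathbb R$. It is even and entire, and
$$|\kappa(z)|\lesssim e^{|\operatorname{Im}z|}(1+|z|)^{-4}.\tag{3}$$

**Lemma 2.** *For $W\ge1$ and $\boldsymbol b_1,\dots,\boldsymbol b_C\in[-1,1]^K$, there is an $(O(1),\sqrt KW)$-admissible $\Phi$ such that, for all $\theta\ge0$,*
$$\Big|\Phi(\sqrt\theta)-\max_i\boldsymbol b_i^T\theta\Big|\lesssim\frac{\sqrt{\|\theta\|_1}}W+\frac1{W^2}.$$

*Proof.* Put $F(u)=\max_i\sum_jb_{ij}u_j^2$ and $\kappa_W(z)=\prod_jW\kappa(Wz_j)$. Let $\Phi(z)=\int_{\mathbb R^K}F(w)\kappa_W(z-w)\,dw$. This function is entire by (3), and it is even in each variable.

The approximation bound follows from $|F(u+w)-F(u)|\le2|u||w|+|w|^2$. Also $\nabla\Phi=(\nabla F)*\kappa_W$, first at real points and then everywhere by analyticity. Since $|\nabla F(w)|\le2|w|$ almost everywhere, (3) gives the gradient bound. ∎

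The next lemma is the source of the audit's advantage.

**Lemma 3.** *For $W\ge1$ and an integer $L\ge1$, there is an $(e^{O(L)},2W)$-admissible $\Psi$ on $\mathbb C^2$ such that, for $u,v\ge0$,*
$$(u^2-v^2)_+-O\!\left(\frac{u+v}{WL}+\frac1{W^2}\right)\le\Psi(u,v)\le6^L(u^2-v^2)_+.$$

*Proof.* Let $T_L$ be the Chebyshev polynomial of degree $L$, and put
$$Q(t)=(1+t)\frac{T_L(1+2t)-1}{2L^2t}.$$
The polynomial $T_L(1+2t)=1+2L^2t+\cdots$ has only negative roots, so its coefficients are nonnegative. Thus $Q$ has degree $L$ and nonnegative coefficients, with $Q(0)=1$ and $Q(1)\le T_L(3)\le6^L$. For $t\in[-1,0)$, we have $0\le Q(t)\le(1-|t|)/(L^2|t|)$.

Let $\sigma(z)=2\int_0^z\kappa$, which is odd and entire, and increasing on $\mathbb R$. For $t\ge0$, we have $\sigma(t)\gtrsim t/(1+t)$ and $0\le1-\sigma(t)\lesssim1/(1+t)$. By (3), $|\sigma(z)|+|z\sigma'(z)|\lesssim e^{|\operatorname{Im}z|}$. With $\omega=W/L$, define
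$$B=\sigma(\omega(u-v))\,\sigma(\omega(u+v)),\qquad\Psi=(u^2-v^2)\,Q(B).$$
Both functions are even in $u$ and in $v$.

If $u\ge v$, then $B\in[0,1]$, so $1\le Q(B)\le6^L$. If $u<v$, put $a=\omega(v-u)$ and $a'=\omega(u+v)\ge a$. Then $\Psi\le0$. Since $1-\sigma(a)\sigma(a')\le2(1-\sigma(a))\lesssim1/(1+a)$, we get
$$|\Psi|\le\frac{aa'}{W^2}\cdot\frac{1-\sigma(a)\sigma(a')}{\sigma(a)\sigma(a')}\lesssim\frac{1+a'}{W^2}=\frac1{W^2}+\frac{u+v}{WL}.$$

Finally, in the complex coordinates $d=u-v$ and $s=u+v$,
$$\partial_d\Psi=s\big[Q(B)+Q'(B)\,\omega d\,\sigma'(\omega d)\,\sigma(\omega s)\big].$$
Both $|B|$ and $|\omega d\,\sigma'(\omega d)\sigma(\omega s)|$ are $O(e^{\omega(|\operatorname{Im}d|+|\operatorname{Im}s|)})$. The bracket is therefore at most $e^{O(L)}e^{W(|\operatorname{Im}d|+|\operatorname{Im}s|)}$ in modulus. The derivative in $s$ is symmetric, and $|\operatorname{Im}d|+|\operatorname{Im}s|\le2|\operatorname{Im}(u,v)|$. ∎

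### A.2 Indistinguishable Poisson Mixtures

We regard $\mathrm{Poi}(\theta)$ as a vector in $\ell_1$, and write $\|\nu\|$ for the total mass of $|\nu|$. In this subsection, hats denote Fourier transforms.

**Lemma 4.** *Let $W\ge2$, and let $\nu$ be a finite signed measure on $\mathbb R$ with $\hat\nu=0$ on $[-W,W]$. Then*
$$\Big\|\int\mathrm{Poi}(u^2)\,d\nu(u)\Big\|_1\le2(1+W^2/4)\,e^{-W^2/8}\,\|\nu\|.$$

*Proof.* It suffices to bound $\int f\,d\nu$ for finite sums $f(z)=\sum_k\pm e^{-z^2}z^{2k}/k!$. These satisfy $|f(z)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2(\operatorname{Im}z)^2}$. Put $y=W/4$ and $f_y(t)=\frac12(f(t+iy)+f(t-iy))$. Then $|f_y|\le e^{2y^2}$ and $\hat f_y(\omega)=\cosh(y\omega)\hat f(\omega)$.

The function $1/\cosh(y\omega)$ is convex on $[W,\infty)$ because $Wy\ge1$. Extend it to $[0,W]$ by its tangent, and then to $\mathbb R$ evenly. By Pólya's criterion, the extension is the Fourier transform of a positive measure $\nu'$. The mass of $\nu'$ is the value at zero, which is at most $2(1+Wy)e^{-Wy}$.

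The Fourier transform of $f-f_y*\nu'$ is supported in $[-W,W]$, so this function integrates to zero against $\nu$. Hence $|\int f\,d\nu|\le e^{2y^2}\|\nu'\|\|\nu\|$, which gives the bound. ∎

**Lemma 5.** *For each integer $L\ge1$, there are a signed measure $\nu_0$ and a real function $r$ with the following properties.*

1. *$\nu_0$ is supported in $\{-1\}\cup[0,144L^2]$, gives mass $1$ to $-1$, and annihilates polynomials of degree at most $L$.*
2. *$\int(1+t^4)\,d|\nu_0|\lesssim1$ and $\int(1+t^4)|r(t)|\,dt\lesssim e^{-2L}$.*
3. *The Fourier transform of $\nu_0-r\,dt$ vanishes on $[-\omega_0,\omega_0]$, where $\omega_0=1/(14400L)$.*

*Proof.* Put $N=12L$ and
$$\varphi(k)=\left(\frac{T_{2L+1}(k/N)}{(2L+1)k/N}\right)^{10},\qquad\nu_0=\sum_{k=-N}^N(-1)^k\frac{\binom{2N}{N+k}}{\binom{2N}N}\,\varphi(k)\,\delta_{k^2-1}.$$
The polynomial $\varphi$ has degree $20L$, with $\varphi(0)=1$ and $0\le\varphi(k)\le(6/|k|)^{10}$ for $0<|k|\le N$. If $\deg q\le L$, then $\varphi(k)q(k^2-1)$ has degree less than $2N$, so its $2N$-th finite difference vanishes. This proves the claims about $\nu_0$.

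Fix a real even Schwartz function $\psi$ such that $\hat\psi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set
$$r(t)=\omega_0\int\psi(\omega_0t-\omega_0s)\,d\nu_0(s).$$
Property 3 is immediate. Six integrations by parts in the inversion formula give $|\psi^{(L)}(t)|\lesssim3^L(1+|t|)^{-6}$. On the support of $\nu_0$, we have $|\omega_0s|\le L/100$. Taylor's theorem and property 1 then give
$$|r(t)|\lesssim\omega_0\,\frac{(L/100)^L}{L!}\,3^LL^6\,(1+\omega_0|t|)^{-6}.$$
Therefore $\int(1+t^4)|r|\lesssim L^{10}(3e/100)^L\lesssim e^{-2L}$. ∎

**Lemma 6.** *Let $D$ be large. In each case below there are laws $\pi_0,\pi_1$ for a variable $\xi\ge-m$, with equal means, such that*
$$\big\|\mathbb E_{\pi_0}\mathrm{Poi}(m+\xi)-\mathbb E_{\pi_1}\mathrm{Poi}(m+\xi)\big\|_1\lesssim D^{-2},\qquad\mathbb E_{\pi_i}\xi^2\lesssim\beta^2,\qquad\mathbb E_{\pi_1}\xi_-\gtrsim\beta.$$

*(a) $L\ge2$ is an integer, $b=1/(86400L\sqrt{\log D})$, $m\ge b^2$, and $\beta=b\sqrt m$. Here $\mathbb E_{\pi_0}\xi_-\lesssim e^{-2L}\beta$. If $L\ge\log D$, then $\xi\ge0$ under $\pi_0$.*

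*(b) $m=\beta=1/(14400\lceil\log D\rceil)$. Here $\xi\ge0$ under $\pi_0$.*

*Proof.* We take $\nu$ to be either $\nu_0$ or $\nu_0-r\,dt$. Both annihilate quadratics. In particular, the positive and negative parts of $\nu$ have the same mass, which lies between $1$ and a constant. Draw $t$ from the normalized positive part for $\pi_1$, and from the normalized negative part for $\pi_0$. Then $\mathbb Et^4\lesssim1$ under both, and $\Pr(t=-1)\gtrsim1$ under $\pi_1$.

For (a), take $\nu=\nu_0-r\,dt$ and
$$\xi=(\sqrt m+bt)^2-m=2\beta t+b^2t^2.$$
Since $b^2\le\beta$, we have $|\xi|\le\beta(2|t|+t^2)$ and $\xi_-\le2\beta t_-$, and $\xi\le-\beta$ at $t=-1$. On $t<0$, the negative part of $\nu$ is at most $|r|\,dt$. These facts give all the moment claims.

The image of $\nu$ under $t\mapsto\sqrt m+bt$ satisfies Lemma 4 with $W=\omega_0/b=6\sqrt{\log D}$, which bounds the distance between the mixtures. If $L\ge\log D$, use $\nu=\nu_0$ instead. This adds $O(\|r\|_1)=O(D^{-2})$ to the bound, and makes $t\ge0$ under $\pi_0$.

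For (b), take $L=\lceil\log D\rceil$, $\nu=\nu_0$ and $\xi=mt$, so that $|\xi|\le L/100$. The moment claims are immediate. Since $\|\partial_\theta^L\mathrm{Poi}(\theta)\|_1\le2^L$, Taylor's theorem bounds the distance by $O((2e/100)^L)=O(D^{-2})$. ∎

## B Omitted Proofs

Throughout this appendix, $D$ is large and $o(1)$ refers to $D\to\infty$, uniformly in the other parameters.

### B.1 Proof of Proposition 1

We have $\sum_i\boldsymbol a_i^T\boldsymbol q_i=\mathsf{Acc}(h)-\sum_j\lambda_jf_j(h)$. This gives $G-\mathsf{Acc}(h)=R+V$. It also gives
$$G(\boldsymbol\lambda)=\sup_h\Big[\mathsf{Acc}(h)+\sum_j\lambda_j(\alpha_j-f_j(h))\Big].$$
The set $\Lambda$ is compact and convex, and the attainable tuples $(\boldsymbol q_i)_i$ form a convex set. By the minimax theorem,
$$\min_\Lambda G=\sup_h\Big[\mathsf{Acc}(h)-\rho\max_j(f_j(h)-\alpha_j)_+\Big].$$
By (1), this equals $\mathsf{FairFront}(\boldsymbol\alpha)$. ∎

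### B.2 Proof of Theorem 1: Upper Bounds

We work in the setting of Remark 2. For each cell $x\in[D]$, put
$$\boldsymbol p_{x,\hat y}=\mathbb E\big[\boldsymbol g(X)h_{\hat y}(X)\mathbb I_{\chi(X)=x}\big],\qquad\boldsymbol p_x=\mathbb E\big[\boldsymbol g(X)\mathbb I_{\chi(X)=x}\big].$$
By Markov's inequality, with probability $0.99$ the empirical frequencies from $n$ records satisfy
$$\sum_x\|\hat{\boldsymbol p}_x-\boldsymbol p_x\|_1\lesssim\sqrt{D/n},\qquad\|\hat\mu-\mu\|_1+\sum_i\|\hat{\boldsymbol q}_i-\boldsymbol q_i\|_1\lesssim n^{-1/2}.\tag{4}$$
Here $\boldsymbol q_i$ refers to the audited classifier, if there is one. We condition on records satisfying (4).

**Removal.** Take $n$ to be a large multiple of $D/\eta^2$. For all classifiers that are constant on cells, the empirical values of $\mathsf{Acc}$ and of each $f_j$ are within $\eta/4$ of the true values. Averaging any classifier over cells changes these quantities by $O(\Delta)\le\eta/4$. So maximize empirical accuracy over classifiers constant on cells, under the empirical constraints relaxed by $\eta/2$. The result is $\eta$-feasible and has gap at most $\eta\le\epsilon$.

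**Parameters for the other tasks.** Let $c\le1/(36J)$ be a small constant and put $W=\sqrt{c\log D}$. Take $L=1$ for measurement. For an audit with $\ell$ above a large constant, take $L=\lfloor c\ell\rfloor\ge1$. We choose $c$ so that the variance bound of Lemma 1 is $O(D^{1/4}(1+\|\theta\|_1))$ for the functions of Lemmas 2 and 3. For a large constant $M_0$, set
$$n=\left\lceil\frac{M_0D}{\log D}\left(\frac1{\eta^2L^2}+\frac1\eta\right)\right\rceil,\qquad\tau=\epsilon D^{-1/(9J)}.$$
Then $n\ge D/\log D$ and $\rho\sqrt{D/n}\le\epsilon\log^{3/2}D$. Algorithm 1 uses at most $3n$ records with probability $1-o(1)$.

Let $\tilde{\boldsymbol a}_i$ be $\boldsymbol a_i$ computed with $\hat\mu$, and put $\tilde G=\sum_j\lambda_j\alpha_j+\sum_x\max_i\tilde{\boldsymbol a}_i^T\boldsymbol p_x$. The plug-in estimate $\hat G$ is the same expression with $\hat{\boldsymbol p}_x$. By (2) and (4), there is a known $\rho'\asymp\rho$ such that, uniformly on $\Lambda$,
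$$\|\tilde{\boldsymbol a}_i\|_\infty\le\rho'/2,\qquad\|\tilde{\boldsymbol a}_i-\boldsymbol a_i\|_\infty\le\tau,\qquad|\hat V-V|\le\tau,$$
$$|\tilde G-G|\le\tau+\epsilon/100,\qquad|\hat G-G|\le\epsilon\log^2D.$$
Here $c_*$ is chosen so that $\rho'\Delta\le\epsilon/100$.

**Some candidate is nearly optimal.** Let $\boldsymbol\lambda^*$ minimize $G$ on $\Lambda$. The set $\Lambda'$ is convex, has positive volume, and contains $\boldsymbol\lambda^*$. On it, $G\le G(\boldsymbol\lambda^*)+5\epsilon\log^2D$.

Shrink $\Lambda'$ toward $\boldsymbol\lambda^*$ by the factor $D^{-1/(8J)}$. The resulting subset has relative volume $D^{-1/8}$, and convexity gives $G\le G(\boldsymbol\lambda^*)+\tau$ on it. With probability $1-o(1)$, some candidate lies in this subset. Call that candidate *good*.

**The statistics.** Fix a candidate. Let $N_x$ count the fresh records in cell $x$ by their value of $(S,Y)$. Apply Lemma 2 to $\boldsymbol b_i=\tilde{\boldsymbol a}_i/\rho'$, and define
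$$G^\sharp=\sum_j\lambda_j\alpha_j+\frac{\rho'}n\sum_x\hat\Phi(N_x).$$

For each triple $(x,\hat y,i)$, put $\boldsymbol b=(\tilde{\boldsymbol a}_i-\tilde{\boldsymbol a}_{\hat y})/\rho'$. Among the fresh records in cell $x$ with prediction $\hat y$, keep each record of type $(s,y)$ independently with probability $|b_{s,y}|$. Let $N^+$ and $N^-$ count the kept records with positive and negative $b_{s,y}$. These are independent Poisson variables. Their means have difference $n\boldsymbol b^T\boldsymbol p_{x,\hat y}$ and sum at most $n\|\boldsymbol p_{x,\hat y}\|_1$. With $\Psi$ from Lemma 3, define
$$R^\sharp=\frac{\rho'}n\sum_{x,\hat y,i}\hat\Psi(N^+,N^-),\qquad\tilde R=\sum_{x,\hat y,i}\big((\tilde{\boldsymbol a}_i-\tilde{\boldsymbol a}_{\hat y})^T\boldsymbol p_{x,\hat y}\big)_+.$$
Then
$$R-2\tau-\epsilon/100\le\tilde R\le C(R+2\tau).\tag{5}$$
The upper bound is Jensen's inequality, applied for each $i$. The lower bound follows from (2) and
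$$\tilde R\ge\sum_x\max_i\tilde{\boldsymbol a}_i^T\boldsymbol p_x-\sum_{\hat y}\tilde{\boldsymbol a}_{\hat y}^T\boldsymbol q_{\hat y}.$$

By Cauchy–Schwarz, the additive errors in Lemma 2 or Lemma 3 contribute in total
$$O\!\left(\frac{\rho\sqrt{D/n}}{WL}+\frac{\rho D}{nW^2}\right)\le\frac\epsilon{100},$$
provided $M_0$ is large. Different cells are independent, so Lemma 1 bounds the variance of either statistic by
$$O\big(\rho^2D^{1/4}(n+D)/n^2\big)=O\big(\epsilon^2D^{-3/4}\log^4D\big).$$
Apply Chebyshev's inequality and a union bound. With probability $1-o(1)$, every candidate satisfies the inequality for the task at hand:
$$|G^\sharp-\tilde G|\le\epsilon/50,\qquad\text{or}\qquad\tilde R-\epsilon/50\le R^\sharp\le6^L\tilde R+\epsilon/100.\tag{6}$$

**Conclusion.** Proposition 1, (6) and the good candidate show that the measured value is within $\epsilon$ of the frontier with probability at least $0.9$.

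If $\mathsf{Gap}(h)\ge\epsilon$, then $R+V\ge\epsilon$ throughout $\Lambda$. By (5) and (6), every candidate has
$$R^\sharp+\hat V\ge\epsilon-3\tau-3\epsilon/100>\epsilon/2.$$
If $\mathsf{Gap}(h)\le\epsilon_0$, the good candidate has $R+V\le\epsilon_0+\tau$, with both terms nonnegative. Using $\epsilon_0\le\epsilon e^{-\ell}$ and $6^L\le e^{2c\ell}$, we obtain
$$R^\sharp+\hat V\le6^LC(\epsilon_0+4\tau)+\frac\epsilon{100}\le C\epsilon\big(e^{-\ell/2}+4D^{-1/(18J)}\big)+\frac\epsilon{100}\le\frac\epsilon2.$$

Finally, if $\ell$ is below the large constant, estimate the frontier and $\mathsf{Acc}(h)$ each within $\epsilon/10$, and compare their difference with $3\epsilon/4$. ∎

### B.3 A Family of Hard Distributions

Let $H$ be an even integer in $[D/(8A),D/(2A)]$, and put $\lambda=\max\{1,\rho/(20C)\}\asymp\rho$. Let $m>0$ and $n\ge10Hm$. Call $\xi\in[-m,\infty)^H$ *regular* if $\sum_x|\xi_x|\le n/(40\lambda)$. Put $\Xi=\sum_x\xi_x/n$ and $\Xi^-=\sum_x(\xi_x)_-/n$.

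**Lemma 7.** *There are distributions $P_\xi\in\mathcal P(D,\rho)$, indexed by regular $\xi$, a number $\gamma\in\{1/C,1/(2C)\}$, and one classifier $h$ with the following properties.*

1. *$h$ is feasible, $\mathsf{Gap}(h)=2\gamma\lambda\Xi^-$, and its joint law of $(S,Y,\hat Y)$ does not depend on $\xi$.*
2. *Each classifier $h'$ determines numbers $t_x\in[-1,1]$, independently of $\xi$. If $h'$ is $\delta$-feasible, then*
$$\mathsf{Gap}(h')\ge\frac{\gamma\lambda}n\sum_{x\in[H]}(|\xi_x|+t_x\xi_x)-\rho\delta.$$
3. *A sample of size $\mathrm{Poi}(n)$ can be simulated, without knowing $\xi$, from independent counts $\mathrm{Poi}(m+\xi_x)$, $x\in[H]$, and $O(1)$ further independent Poisson counts. The further counts have means $\asymp n$ that are affine in $\Xi$ with slopes $O(n)$.*

*Proof.* Consider the following table of $H+4$ cells. The number $\bar\alpha\ge0$ is specified below and always satisfies $\lambda\bar\alpha\le1/10$.

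| Cell | $w$ | $u$ | $v$ | $t^\circ$ |
|---|---|---|---|---|
| Two tie cells | $1/5$ | $\pm1/10$ | $\pm1/(10\lambda)$ | $\pm5\lambda\bar\alpha$ |
| Anchor | $1/5$ | $1/10$ | $0$ | $1$ |
| Hard cell $x\in[H]$ | $(2m+\xi_x)/n$ | $0$ | $\xi_x/n$ | $-1$ |
| Reservoir | $2/5-2Hm/n-\Xi$ | $-1/10$ | $-\Xi$ | $-1$ |

The columns $w,u,v$ sum to $1,0,0$. Every row has $|u|+|v|\le w$, with slack at least $1/20$ in the reservoir. Also $\langle t^\circ,v\rangle=\bar\alpha$.

We encode the table as a distribution so that, for some $a_0$ independent of $\xi$, two properties hold.

**(E1)** Each classifier determines a vector $t\in[-1,1]^{H+4}$. If the classifier is $\delta$-feasible, its accuracy is at most $a_0+\gamma\langle t,u-\lambda v\rangle+\rho\delta$.

**(E2)** If $t\in[-1,1]^{H+4}$ equals $-1$ on the reservoir and $\langle t,v\rangle=\bar\alpha$, then some feasible classifier has accuracy $a_0+\gamma\langle t,u-\lambda v\rangle$.

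We use two equally likely groups $s=\pm1$, with uniform labels in each. To obtain $A$ groups, split group $-1$ uniformly at random into $A-1$ groups. Then $\mu_{s,y}\ge\mu_0$. At most $A(H+4+C)\le D$ feature values are used, even when $X$ records $S$.

*Encoding I: $\rho\ge20C$.* Name two labels $\pm1$. Give each other label its own cell, with $S$ independent on that cell. If $\alpha=\min\{\alpha_{\rm SP},\alpha_{\rm EO}\}$, set
$$P_\xi(x,s,y)=\frac{w_x+u_xy+v_xs}{2C}\quad(s,y=\pm1),\qquad\bar\alpha=\min\{C\alpha_{\rm SP}/2,\ \alpha_{\rm EO}\}.$$
Then $\lambda\bar\alpha\le\rho\alpha/40\le1/40$.

For a classifier $h'$, put $t=h'_{+1}-h'_{-1}$. Its accuracy is at most $1-1/C+\langle t,u\rangle/C$. For the outcome $\hat y$, its statistical parity difference is $4\langle h'_{\hat y},v\rangle/C$, and its equalized odds difference at $y=\pm1$ is $2\langle h'_{\hat y},v\rangle$. Hence $\delta$-feasibility implies $\langle t,v\rangle\le\bar\alpha+C\delta/2$. This gives (E1) with $\gamma=1/C$ and $a_0=1-1/C+\gamma\lambda\bar\alpha$.

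For (E2), take $h'_{\pm1}=(1\pm t)/2$ and predict the other labels correctly. The three disparities are $2\bar\alpha/C$, $\bar\alpha$ and $0$.

If instead the smallest tolerance is $\alpha_{\rm OAE}$, replace $v_xs$ by $v_xsy$ and $\alpha_{\rm SP}$ by $\alpha_{\rm OAE}$. The statistical parity differences vanish, the equalized odds differences keep their magnitudes, and the accuracy difference is $2\langle t,v\rangle/C$. The same argument applies.

*Encoding II: $\rho<20C$.* Now $\lambda=1$. Use the same cells, put $\bar\alpha=0$, and set
$$P_\xi(x,s,y)=\frac{w_x+(u_x-v_x)y}{2C}.$$
Here $S$ is independent of the cell and the label, and $X$ may or may not record it. Let $t$ be the average of $h'_{+1}-h'_{-1}$ over $S$. Every classifier that ignores $S$ is feasible. So (E1) and (E2) hold with $\gamma=1/C$ and $a_0=1-1/C$.

*Encoding III, for Theorem 2: $\rho\ge20C$, $C\ge3$, and equalized odds only.* Let $X$ record $S$. In group $+1$, the labels $1,2,3$ have conditional laws $w$, $w-v$ and $w+u$ on the cells of the table. In the other groups, labels $1$ and $2$ share one cell and label $3$ has its own. Each remaining label has its own cell. Put $\bar\alpha=4\alpha$, so that $\lambda\bar\alpha\le1/15$.

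Let $P_y(\hat y)$ be the confusion matrix of $h'$ in group $+1$, and let $P'_y(\hat y)$ be its confusion matrix in another group. Necessarily $P'_1=P'_2$. With $t=2h'_3-1$ on the table,
$$P_3(3)-P_1(3)=\tfrac12\langle t,u\rangle,\qquad P_1(3)-P_2(3)=\tfrac12\langle t,v\rangle.$$
If $h'$ is $\delta$-feasible, then $P_1$ and $P_2$ differ entrywise by at most $2(\alpha+\delta)$. Hence $\langle t,v\rangle\le4(\alpha+\delta)$. In either matrix, the first three diagonal entries sum to at most
$$1-P_1(3)+P_3(3)+2(\alpha+\delta).$$
This gives (E1) with $\gamma=1/(2C)$ and $a_0=(C-2+2\alpha)/C+\gamma\lambda\bar\alpha$, since $2(1+\lambda)/C\le\rho$.

For (E2), predict the labels above $3$ correctly, and otherwise predict only $2$ or $3$. Use $h'_3=(1+t)/2$ on the table, and set $P'_1(3)=P_1(3)-\alpha$ and $P'_3(3)=P_3(3)+\alpha$. The first number is the midpoint of $P_1(3)$ and $P_2(3)$. The second is at most $1$, because the reservoir gives $P_3(3)\le19/20$ while $\alpha\le1/\rho\le1/20$. This classifier is feasible and attains the bound.

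*The three properties.* The vector $u-\lambda v$ is zero on the tie cells, positive on the anchor, and negative on the reservoir. On hard cell $x$ it equals $-\lambda\xi_x/n$.

Modify $t^\circ$ by switching to $+1$ on the hard cells with $\xi_x<0$, and by raising its magnitude on the tie cells by $10\lambda\Xi^-\le1/4$. This preserves $\langle t,v\rangle=\bar\alpha$ and attains $\langle t,u-\lambda v\rangle=\|u-\lambda v\|_1$. Thus (E1) and (E2) give
$$\mathsf{FairFront}(\boldsymbol\alpha)=a_0+\gamma\|u-\lambda v\|_1.$$
Now (E1) gives both (1) and property 2.

Let $h$ be the classifier that (E2) assigns to $t^\circ$. It acts identically on the hard cells and the reservoir, and the total of their rows does not depend on $\xi$. So neither $h$ nor its joint law depends on $\xi$, and its gap is $2\gamma\lambda\Xi^-$. This is property 1.

Finally, the Poisson intensities in hard cell $x$ have the form $(m+\xi_x)\boldsymbol b+m\boldsymbol b'$, with fixed $\boldsymbol b,\boldsymbol b'\ge0$ and $\|\boldsymbol b\|_1\le1$. Its counts can be simulated by thinning $\mathrm{Poi}(m+\xi_x)$ and adding independent counts. The only other cell that depends on $\xi$ is the reservoir, which supplies the further counts in property 3. ∎

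### B.4 Proof of Theorem 1: Lower Bounds

We use the standard bound $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(a'))\le|\sqrt a-\sqrt{a'}|$. A procedure that needs at most $n/2$ records can be run on $\mathrm{Poi}(n)$ records, except with probability $o(1)$. So it suffices to prove failure in the Poisson model.

**Auditing.** Take either pair of priors from Lemma 6. In case (a), use $L=\lceil\ell\rceil+L_0$ for a large constant $L_0$. Under hypothesis $i$, draw the $\xi_x$ independently from $\pi_i$. Set
$$n=c_1\lambda H\beta/\epsilon,$$
with $c_1$ a constant small enough that $\mathbb E_{\pi_1}[2\gamma\lambda\Xi^-]\ge2\epsilon$. Assume $\epsilon\le c_1/10$.

- In case (a), choose $m=(c_1\lambda b/(10\epsilon))^2\ge b^2$. Then $n=10Hm\asymp D/(\eta^2\ell^2\log D)$.
- In case (b), we have $n\ge10Hm$ and $n\asymp D/(\eta\log D)$.

Under either prior, $\mathbb E\sum_x|\xi_x|/n\lesssim\epsilon/\lambda$. By Markov's inequality, with probability $0.99$,
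$$\sum_x|\xi_x|/n\lesssim\epsilon/\lambda.\tag{7}$$
For small $\epsilon_*$, this implies that $\xi$ is regular.

Under $\pi_1$, Chebyshev's inequality gives $2\gamma\lambda\Xi^-\ge\epsilon$ with probability $1-O(1/H)$. Under $\pi_0$, this quantity is zero in case (b), and also in case (a) when $\ell=\log D$. In the remaining case, $\epsilon_0=\epsilon e^{-\ell}$ and the quantity has mean $O(\epsilon e^{-2L})$. For large $L_0$, it is then at most $\epsilon_0$ with probability $0.99$. Thus each prior produces an instance of its hypothesis with probability at least $0.98-o(1)$.

Let $\bar\Xi$ be the mean of $\Xi$. It is the same under both priors, and $|\bar\Xi|\le1/40$. Let $\mathbb Q_i$ be the law, under prior $i$, of the sample simulated as in Lemma 7 with $\bar\Xi$ in place of $\Xi$. This simulation is defined for irregular $\xi$ too. By Lemma 6,
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\lesssim HD^{-2}=o(1).$$
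For regular $\xi$, the replacement changes the law of the sample by $O(\sqrt n\,|\Xi-\bar\Xi|)$ in total variation. On average this is small:
$$\sqrt n\,\mathbb E|\Xi-\bar\Xi|\lesssim\beta\sqrt{H/n}\le\beta/\sqrt m\lesssim(\log D)^{-1/2}.$$
A successful auditor would therefore err with probability at most $1/3+0.02+o(1)$ under each $\mathbb Q_i$. This is impossible, since the two error probabilities sum to at least $1-o(1)$. Cases (a) and (b) give the two terms of the lower bound.

**Measurement.** On this family, $\mathsf{Acc}(h)$ is a known constant. An estimate of the frontier within $\epsilon$ therefore distinguishes gap at most $3\epsilon$ from gap at least $6\epsilon$. Case (a), with $\ell=\log2$, gives $n_{\rm measure}\gtrsim D/(\eta^2\log D)$.

**Removal.** Put $\sqrt m=\gamma\lambda/(20000\epsilon)$, $\beta=\sqrt m/100$ and $n=10Hm\asymp D/\eta^2$. Draw $\xi_{2i}=-\xi_{2i-1}=\pm\beta$ with independent fair signs. Then $\Xi=0$ and (7) holds, and $\xi$ is regular for small $\epsilon_*$.

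By property 2 of Lemma 7, a successful output must satisfy
$$U:=\frac1H\sum_{x\in[H]}(1+t_x\operatorname{sgn}\xi_x)\le0.1.$$
Flipping one sign changes the law of the sample by at most $2(\sqrt{m+\beta}-\sqrt{m-\beta})\le1/25$ in total variation. Hence $\mathbb EU\ge0.9$. Since $U\le2$, we get $\Pr(U\le0.1)\le1.1/1.9<0.6$, which is below the required success probability. ∎

### B.5 Proof of Theorem 2

For part 1, we show that (1) holds with $\rho=2$. The upper bounds then follow from B.2, and the lower bounds from Encoding II with $X$ recording $S$. Neither argument needs $\rho\le1/\alpha$.

Let $a_s$ and $b_s$ be the positive prediction rates of a $\delta$-feasible classifier in group $s$, conditional on the two labels. Name the labels so that $a:=\min_sa_s\le b:=\min_sb_s$. Then $a_s\le a+\alpha+\delta$ and $b_s\le b+\alpha+\delta$.

As in Hardt, Price and Srebro (2016), we can post-process each group separately. Mixing with a constant randomized classifier contracts both rates toward any chosen point of $[0,1]$. In particular, it attains any pair with $a_s\le a'_s\le b'_s\le b_s$.

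- If $b-a\ge\delta$, put $a'_s=\max\{a_s,a+\delta\}$ and $b'_s=\min\{b_s,b+\alpha\}$. If the first rate changes, then $a'_s\le b\le b'_s$. If the second changes, then $b'_s\ge a+\alpha+\delta\ge a'_s$. So the new pair is attainable.
- If $b-a<\delta$, all rates lie in $[a,a+\alpha+2\delta]$. Contract them toward $a$ by the factor $\alpha/(\alpha+2\delta)$.

In both cases the new classifier is feasible, and no rate moves by more than $2\delta$. Accuracy therefore falls by at most $2\delta$.

For part 2 with $\alpha>0$, take $\rho=1/\alpha$. The upper bounds follow from Remark 1. The lower bounds follow from B.4, using Encodings I and II for group-blind problems and Encodings III and II for group-aware problems. If $\alpha=0$, Encodings I and III are available for every finite $\rho\ge20C$. Letting $\rho\to\infty$ shows that no finite sample size suffices. ∎

### B.6 Proof of Corollary 1

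For the upper bounds, let $\chi$ partition $[0,1]^d$ into cubes of side $1/k$, and let $\bar{\boldsymbol p}$ be the average of $\boldsymbol p$ on each cube. Then
$$\Delta\le2\int\|\boldsymbol p-\bar{\boldsymbol p}\|_1\lesssim k^{-\zeta}.$$
Taking $k$ to be a large multiple of $\eta^{-1/\zeta}$ gives (2) with $D\asymp\eta^{-d/\zeta}$.

For the lower bounds, use Encodings I and II without recording $S$. Take $H=k^d$ with $k$ even and $k\asymp\eta^{-1/\zeta}$. Spread the hard cells uniformly over $H$ congruent cubes tiling $[0,1/2]^d$. Spread the other $O(1)$ cells over fixed disjoint boxes outside that cube. Averaging a classifier within cells preserves its accuracy and disparities, and continuous records can be simulated from discrete ones. So the three tasks are no easier than before.

It remains to check smoothness. The proofs in B.4 need a procedure to succeed only when $\xi$ satisfies (7). For such $\xi$, the density is a bounded function that is constant on fixed boxes, plus a function of $L^1$ norm $O(\eta)$ that is constant on the small cubes. A translation by $z$ therefore changes it in $L^1$ by
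$$O\big(\min\{1,|z|\}+\eta\min\{1,k|z|\}\big)=O(|z|^\zeta).$$
The density belongs to the class once $B_0$ is large enough. ∎
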